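# THE OPTIMAL ORDER OF CONVERGENCE FOR SINGULAR SEMISMOOTH EQUATIONS WITH BOX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strongly semismooth systems with box constraints and a continuously differentiable merit function are studied near an isolated solution at which a Lipschitzian error bound holds. The limiting Jacobians, restricted to the variables that are not at a bound, may have null spaces of dimension up to $d\le n-1$. The best R-order per evaluation that a black-box method can guarantee on this class is shown to be exactly $2^{1/(d+1)}$. A strictly feasible method attains this order. Randomized methods cannot exceed it, even with infeasible points and derivatives of all orders. For $d\ge1$ and deterministic methods using values and Jacobians, the bound persists for strictly monotone mappings that are smooth, with positive definite Jacobian, away from the solution.

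**Key Words.** Semismooth equations, box constraints, error bound, order of convergence, lower bounds, Newton's method.

## 1 Introduction

Let $\Omega:=\{x\in\mathbb R^n\mid l_i\le x_i\le u_i \text{ for all } i\}$ with $-\infty\le l_i<u_i\le+\infty$, and let $F$ be a semismooth mapping from a neighbourhood of $\Omega$ into $\mathbb R^n$. We ask how fast the system

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

can be solved near a solution $x^*$.

Kanzow and Klug [11] treat (1) by an affine-scaling trust-region method whose iterates lie in the interior of $\Omega$. Their global theory requires a smooth merit function $\frac12\|F\|^2$, but no nonsingularity. Nonsingularity returns in their local result [11, Theorem 4.1], which gives quadratic convergence if $F$ is strongly semismooth and every matrix in $\partial F(x^*)$ is invertible, as in the unconstrained theory [16, 17]. This hypothesis fails at the degenerate solution of the example that they use to illustrate fast convergence, see Example 2.2.

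For smooth equations, a local error bound can replace nonsingularity without loss of speed [12]. Less is known in the semismooth case. The LP-Newton method [7] converges quadratically under an error bound together with further assumptions on the linearizations. Special structure can also be exploited, as in [6]. The work closest to ours is by Charisopoulos and Davis [3]. At an isolated solution, their method SuperPolyak needs only an error bound and strong semismoothness, and it squares the error within $n$ evaluations. This gives the order $2^{1/n}$ per evaluation. The lower bounds on local convergence that we know of, such as [1, 2, 18], concern smooth equations. They leave open whether any loss of order is necessary.

We determine the loss exactly. If the limiting Jacobians at an isolated solution with an error bound have nullity at most $d$ on the free variables, then the optimal order per evaluation is

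$$2^{1/(d+1)}.$$

Thus one lost rank reduces the order from $2$ to $\sqrt2$, and no change of scaling, step or globalization can prevent this. The case $d=n-1$ shows that the leading term of the evaluation count in [3] is optimal, including its constant.

Our main contribution consists of two lower bounds. The first applies to randomized methods. It uses a maximum that discloses one coordinate at a time, an idea of Nemirovsky and Yudin [15]. Here that maximum has to be smoothed, and renewed on infinitely many scales, within one strongly semismooth function. The second applies to deterministic methods and to monotone mappings close to $x-x^*$. Prescribing unhelpful derivatives at the evaluated points is a familiar device, see [10]. In our setting the vector values must be made unhelpful as well, and we achieve this by positively homogeneous changes of variables. The matching method combines a truncated Newton step with the rank-increasing argument of [3] and the active set identification of [8].

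Section 2 describes the problems and methods under consideration. Section 3 contains the method of optimal order, Sections 4 and 5 contain the lower bounds, and Section 6 lists their limitations.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $B_r(x)$ is a closed ball, and $P_C$ is the projection onto a closed convex set $C$. The set $\partial_BF(x)$ consists of all limits of Jacobians at points of differentiability tending to $x$. Its convex hull is Clarke's generalized Jacobian $\partial F(x)$ [5]. Positive definite matrices need not be symmetric. We fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,\frac12]$ and $\chi=0$ on $[1,\infty)$.

## 2 Description of the Problem Class

We work with a general exponent $q\in(1,2]$. Call $F$ *$q$-semismooth* at $x$ if it is Lipschitz near $x$, directionally differentiable at $x$, and

$$F(x+h)-F(x)-Hh=O(\|h\|^q)\quad\text{as } h\to0,\ \text{uniformly for } H\in\partial F(x+h). \tag{2}$$

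The case $q=2$ is strong semismoothness, cf. [9, Section 7.4]. Let

$$S_*:=\{v\in\mathbb R^n\mid v_i=0\text{ whenever }x_i^*\in\{l_i,u_i\}\}.$$

For $0\le d\le n-1$, let $\mathcal P(d,q)$ be the class of pairs $(F,x^*)$ satisfying the following assumptions.

**(A)** The function $f:=\frac12\|F\|^2$ is continuously differentiable.

**(Q)** The mapping $F$ is $q$-semismooth at every point.

**(E)** The point $x^*$ solves (1), and there is $\mu>0$ with $\|F(x)\|\ge\mu\|x-x^*\|$ for all $x\in\Omega$ near $x^*$.

**(R)** We have $\dim(S_*\cap\ker H)\le d$ for all $H\in\partial_BF(x^*)$.

**Remark 2.1** (a) Nonsingularity of all elements of $\partial F(x^*)$ implies (R) with $d=0$, and it implies (E) by [5, Theorem 7.1.1].

(b) If $F$ is continuously differentiable, then (E) forces $F'(x^*)$ to be injective on $S_*$. A positive $d$ is therefore needed only for nonsmooth mappings.

(c) Assumptions (Q) and (E) always imply (R) with $d=n-1$. This is clear if a bound is active. Otherwise, (2) and (E) give $\|H\|\ge\mu$ for all $H\in\partial_BF(x^*)$.

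**Example 2.2** The Kojima–Shindo complementarity problem [13], with mapping $G$, has the degenerate solution $x^*=(\sqrt6/2,0,0,1/2)$. At this point $G_1=G_3=G_4=0<G_2$, and

$$\nabla G_1=(3\sqrt6,\sqrt6,1,3),\quad \nabla G_3=(3\sqrt6,\sqrt6/2,2,9),\quad \nabla G_4=(\sqrt6,0,2,3).$$

Let $F$ be the reformulation from [4], which is used in [11, Table 4] and satisfies (A) and (Q). Rows 1, 2 and 4 of any $H\in\partial_BF(x^*)$ are nonzero multiples of $\nabla G_1$, $(0,1,0,0)$ and $\nabla G_4$. Their common null space is spanned by $v=(1/(2\sqrt6),0,1,-5/6)$, and $\nabla G_3^Tv=-4$.

Row 3 is a multiple of $(1-\cos t)(0,0,1,0)+(1-\sin t)\nabla G_3$, and every angle $t$ occurs. The equation $1-\cos t=4(1-\sin t)$ has a root in $(0,\pi/2)$, so some $H$ is singular. Nevertheless (E) holds, because $F'(x^*;h)=0$ forces $h=sv$ with $\min\{s,-4s\}=0$, hence $h=0$. Assumption (R) holds with $d=1$ on $\mathbb R^4$, and with $d=0$ on the nonnegative orthant.

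An *evaluation* at $x$ returns $F(x)$ and one matrix $H\in\partial_BF(x)$. A *method* knows $\Omega,d,q$, receives a starting point $x^1$, and makes evaluations at $x^1,x^2,\dots$. Each point is a Borel function of the starting point, the earlier answers and, for a randomized method, an independent random seed. A method that stops is regarded as repeating its output forever. The *order* of a run is its R-order per evaluation,

$$\liminf_{k\to\infty}|\ln e_k|^{1/k},\qquad e_k:=\min_{i\le k}\|x^i-x^*\|.$$

A method *attains the order $\kappa$* on a class if, for every $(F,x^*)$ in the class, every run started in $\operatorname{int}\Omega$ sufficiently near $x^*$ has order at least $\kappa$. The neighbourhood may depend on the problem. For a randomized method we require this only with positive probability.

## 3 A Strictly Feasible Method

The following cycle starts from a point $x\in\operatorname{int}\Omega$ at which $F(x)$ and $H\in\partial_BF(x)$ are already known. It takes a Newton step in the reliable directions and then treats the remaining directions one at a time. Step (S.2) is the projection and truncation of [11], with a fixed $\sigma\in(0,1)$.

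**Algorithm 3.1** (One Cycle)

**(S.0)** Let $J:=\{i\mid\min\{x_i-l_i,u_i-x_i\}\le\|F(x)\|^{1/2}\}$ and $S:=\{v\mid v_i=0\text{ for }i\in J\}$. Obtain $\hat x$ from $x$ by moving each component in $J$ to its nearest bound.

**(S.1)** Let $V_0\subseteq S$ be spanned by right singular vectors of $H|_S$ for its $\min\{d,\dim S\}$ smallest singular values, and put $Y:=S\cap V_0^\perp$. Let $z^0$ minimize $\|F(x)+H(z-x)\|$ over $z\in\hat x+Y$. Set $j:=0$.

**(S.2)** Put $p^j:=P_\Omega(z^j)-x$ and $y^j:=x+\max\{\sigma,1-\|p^j\|\}\,p^j$. Evaluate $F_j:=F(y^j)$ and $H_j\in\partial_BF(y^j)$.

**(S.3)** Put $v^j:=P_{V_j}H_j^TF_j$. If $v^j=0$, go to (S.5). Otherwise set
$$z^{j+1}:=z^j-\frac{\|F_j\|^2}{\|v^j\|^2}\,v^j,\qquad V_{j+1}:=V_j\cap(v^j)^\perp.$$

**(S.4)** If $\|z^{j+1}-x\|\le\|F(x)\|^{1/2}$, set $j\leftarrow j+1$ and go to (S.2).

**(S.5)** Return a point $x^+\in\{y^0,\dots,y^j\}$ of smallest residual.

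All points $y^j$ belong to $\operatorname{int}\Omega$. Since $\dim V_j$ decreases in each pass, a cycle makes at most $d+1$ evaluations. These include the evaluation at $x^+$ that the next cycle needs.

**Lemma 3.2** *Suppose that (Q), (E) and (R) hold. Then there is $K>0$ such that*

$$\mu\|x^+-x^*\|\le\|F(x^+)\|\le K\|x-x^*\|^q$$

*for all $x\in\operatorname{int}\Omega$ sufficiently close to $x^*$.*

**Proof.** Write $e:=\|x-x^*\|$. Since $\mu e\le\|F(x)\|=O(e)$, the set $J$ is the set of active bounds at $x^*$ when $e$ is small. Hence $S=S_*$, $\hat x-x^*\in S$ and $\|\hat x-x^*\|\le e$. Consider the statement

$$z^j-x^*\in S,\qquad\|z^j-x^*\|\le C_je,\qquad\operatorname{dist}(z^j-x^*,V_j)\le C_je^q, \tag{3}$$

where $C_j$ does not depend on $x$.

We first prove (3) for $j=0$. The mapping $\partial_BF$ is locally bounded and has a closed graph. By (R), there is therefore $\sigma_0>0$ with $\|Hv\|\ge\sigma_0\|v\|$ on $Y$ for all small $e$. By (2),

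$$F(x)+H(z-x)=H(z-x^*)+b,\qquad\|b\|=O(e^q),$$

with $b$ independent of $z$. The spaces $HY$ and $HV_0$ are orthogonal, so the minimizer satisfies $HP_Y(z^0-x^*)=-P_{HY}b$. Thus $P_Y(z^0-x^*)=O(e^q)$. Since $P_{V_0}(z^0-x^*)=P_{V_0}(\hat x-x^*)$, we obtain (3).

Now suppose that the cycle reaches (S.2) with an index $j$ satisfying (3). Then $z^j\in\Omega$ for small $e$, and $\|y^j-z^j\|\le\|p^j\|^2=O(e^2)$. With $h:=P_{V_j}(z^j-x^*)$, this gives $y^j-x^*=h+O(e^q)$. By (2) and (E), there is a constant $c_j$ such that

$$\|F_j-H_jh\|\le c_je^q,\qquad\mu\|h\|\le\|F_j\|+c_je^q.$$

Assume that $\|F_j\|>2c_je^q$, and put $a:=v^j/\|F_j\|$. Since $h\in V_j$, we have

$$\big|a^Th-\|F_j\|\big|\le c_je^q\le\tfrac12\|F_j\|,\qquad\|h\|\le\frac{3}{2\mu}\|F_j\|.$$

It follows that $\|a\|\ge\mu/3$, so $v^j\ne0$. Step (S.3) changes only the component of $z^j-x^*$ along $a$, and the new component has length

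$$\frac{\big|a^Th-\|F_j\|\big|}{\|a\|}\le\frac{3c_j}{\mu}e^q.$$

Hence (3) holds for $j+1$. The test in (S.4) is passed because $\|z^{j+1}-x\|=O(e)$ and $\|F(x)\|^{1/2}\ge(\mu e)^{1/2}$.

This can happen at most $d$ times. Consequently, some evaluated point satisfies $\|F_j\|\le2c_je^q$, which proves the second inequality. All evaluated points are within $O(e^{1/2})$ of $x^*$ because of (S.4). The first inequality therefore follows from (E). $\square$

**Theorem 3.3** *Suppose that (Q), (E) and (R) hold.*

*(a) If Algorithm 3.1 is repeated from a point of $\operatorname{int}\Omega$ sufficiently near $x^*$, then its outputs converge to $x^*$. Moreover, $e_k\le\exp(-c\,q^{k/(d+1)})$ for some $c>0$ and all large $k$.*

*(b) The same conclusions hold for the iterates of [11, Algorithm 2.1] if $x^+$ replaces the projected Newton trial point and $x^*$ is an accumulation point.*

**Proof.** By Lemma 3.2, the quantity $t:=(K/\mu)^{1/(q-1)}\|x-x^*\|$ satisfies $t^+\le t^q$ near $x^*$. Each cycle costs at most $d+1$ evaluations, which proves (a).

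In [11], a trial point is accepted if $\|F(x^+)\|\le\eta\|F(x)\|$ for a fixed $\eta\in(0,1)$. This holds near $x^*$, since $Ke^q\le\eta\mu e$ for small $e$. Once an iterate is close enough to $x^*$, the algorithm therefore coincides with the iteration in (a). $\square$

The global results [11, Theorems 3.3 and 3.4] remain valid for the method in (b) under their original assumptions. Their proofs use only the strict feasibility of the trial point and the acceptance test.

## 4 A Lower Bound for Randomized Methods

From now on, $m:=d+1$. The mappings in this and the next section are defined on all of $\mathbb R^n$, and methods may evaluate them anywhere. After a translation and a dilation, we may assume that $B_1(0)\subseteq\operatorname{int}\Omega$.

We first construct a random function $g$ on $\mathbb R^m$. Put

$$r_0:=1,\qquad w_j:=4^{-m-1}r_j^q,\qquad r_{j+1}:=2^{-j}w_j. \tag{4}$$

Let the numbers $\xi_i^j$, for $j\ge0$ and $1\le i\le m$, be independent and uniformly distributed on $[-w_j/\sqrt m,\,w_j/\sqrt m]$. Define

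$$c^0:=0,\qquad c^{j+1}:=c^j+\xi^j,\qquad c^\infty:=\lim_{j\to\infty}c^j,\qquad K_j:=B_{r_j}(c^j).$$

Both $c^\infty$ and $K_{j+1}$ lie within distance $2w_j\le4^{-m}r_j/2$ of $c^j$. Hence the balls $K_j$ are nested and shrink to $c^\infty$.

The coordinates of $\xi^j$ are switched on one after another by the functions

$$\chi_{j,i}(x):=\chi\big(4^{i-1}\|x-c^j\|/r_j\big).$$

Each $\chi_{j,i}$ is locally constant outside its *shell*, given by $\frac12\le4^{i-1}\|x-c^j\|/r_j\le1$. For fixed $j$, the $m$ shells are disjoint. All $m$ functions equal one on the *core* $\|x-c^j\|<2\cdot4^{-m}r_j$, which contains $K_{j+1}$. Set

$$y_i(x):=x_i-\sum_{j\ge0}\chi_{j,i}(x)\xi_i^j,\qquad s(x):=r_1-\sum_{j\ge0}\chi_{j,1}(x)(r_{j+1}-r_{j+2}).$$

Near each point of $K_j\setminus K_{j+1}$, these formulas reduce to

$$y_i(x)=x_i-c_i^j-\chi_{j,i}(x)\xi_i^j,\qquad s(x)=r_{j+1}-\chi_{j,1}(x)(r_{j+1}-r_{j+2}). \tag{5}$$

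Let $\phi$ be a $C^\infty$ probability density supported in $[-1,1]^m$. For nonempty $A\subseteq\{1,\dots,m\}$, define

$$N_A(y,s):=\int\max_{i\in A}|y_i+s\zeta_i|\,\phi(\zeta)\,d\zeta,\qquad N:=N_{\{1,\dots,m\}}.$$

These functions are Lipschitz and positively homogeneous, and they are $C^\infty$ for $s>0$. For $s\ge0$ we have $|N(y,s)-\|y\|_\infty|\le s$ and $N(y,s)\ge c_\phi s$, where $c_\phi:=\min_yN(y,1)>0$. An index with $|y_i|<\|y\|_\infty-2s$ never attains the maximum in the integrand. Hence, for $s>0$,

$$N=N_A\ \text{ near }(y,s),\qquad\text{where } A=\{i\mid|y_i|\ge\|y\|_\infty-2s\}. \tag{6}$$

Finally, put $g(x):=N(y(x),s(x))$ and

$$F(x):=\big(g(x_1,\dots,x_m),0,\dots,0,x_{m+1},\dots,x_n\big)\in\mathbb R^n,\qquad x^*:=(c^\infty,0). \tag{7}$$

**Lemma 4.1** *Every realization of (7) belongs to $\mathcal P(d,q)$, and $x^*\in\operatorname{int}\Omega$ is the only zero of $F$.*

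**Proof.** Away from $c^\infty$, the sums defining $y$ and $s$ are locally finite and $s>0$. Thus $g$ is positive and $C^\infty$ there, while $g(c^\infty)=0$. For $x\in K_0$ and $h:=x-c^\infty\ne0$, we claim that

$$\|y(x)-h\|+s(x)=O(\|h\|^q),\qquad\|y'(x)-I\|+\|\nabla s(x)\|=O(\|h\|^{q-1}). \tag{8}$$

Let $x\in K_j\setminus K_{j+1}$. If $x$ is outside the core, then $\|h\|\ge4^{-m}r_j$, and the two left-hand sides are $O(w_j)$ and $O(w_j/r_j)$ by (5). If $x$ is in the core, then $y(x)-h=c^\infty-c^{j+1}$ and $s(x)=r_{j+2}$ are locally constant and of size $O(w_{j+1})$, while $\|h\|\ge r_{j+1}/2$. In both cases, (8) follows from (4).

Consequently, $g$ is Lipschitz near $c^\infty$ and

$$g(c^\infty+h)=\|h\|_\infty+O(\|h\|^q).$$

This gives directional differentiability and (E). Euler's identity for $N$, together with (8), yields

$$g(x)-\nabla g(x)^Th=\nabla_yN^T\big(y(x)-y'(x)h\big)+\partial_sN\,\big(s(x)-\nabla s(x)^Th\big)=O(\|h\|^q),$$

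so (Q) holds. Since $g^2=O(\|h\|^2)$ and $g\nabla g\to0$ as $h\to0$, we also have (A).

The last two displays show that $g$ is not differentiable at $c^\infty$ and that $\|\nabla g\|\ge1/(2\sqrt m)$ at all other nearby points. Every element of $\partial_BF(x^*)$ therefore has rank $1+n-m=n-d$. $\square$

A method for $F$ may be regarded as a method for $g$. In the rest of this section, each evaluation away from $c^\infty$ returns the derivatives of all orders.

**Lemma 4.2** *There is a constant $C_m$, depending only on $m$, with the following property. For every method, starting point and $j\ge0$, the probability that one of the first $m$ evaluation points in $K_j$ belongs to $K_{j+1}$ is at most $C_m2^{-j}$.*

**Proof.** Condition on the seed and on $\xi^0,\dots,\xi^{j-1}$. This fixes $K_j$ and all answers outside $K_j$. Write $\xi:=\xi^j$. In this proof, $y$ and $s$ denote the functions given by the formulas (5).

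A *pattern* is a tuple $\pi=(J;A_1,\dots,A_{t-1})$ of subsets of $\{1,\dots,m\}$, where $1\le t\le m$ and the $A_\ell$ are nonempty. The number of patterns depends only on $m$. Each pattern defines a simulated run as follows. Points outside $K_j$ are answered correctly. The $\ell$-th point in $K_j$, for $\ell<t$, is answered with the value and derivatives of $N_{A_\ell}(y(\cdot),s(\cdot))$, computed after replacing $\xi_i$ by zero for all $i\notin J$. Let $z^\pi$ be the $t$-th point of this run in $K_j$, if there is one. It depends only on the $\xi_i$ with $i\in J$.

Call $\xi$ *exceptional* if, for some pattern and some $i\notin J$, the point $z=z^\pi$ exists and satisfies

$$|z_i-c_i^j-\xi_i|\le r_{j+1}\quad\text{or}\quad\Big||z_i-c_i^j-\xi_i|-|y_{i'}(z)|\Big|\le2r_{j+1}\ \text{ for some }i'\ne i. \tag{9}$$

Fix $\pi$, $i$, and all coordinates of $\xi$ except $\xi_i$. Then $z$ and the numbers $y_{i'}(z)$ are fixed. Condition (9) confines $\xi_i$ to a set of length at most $8mr_{j+1}$, which has probability at most $4m^{3/2}2^{-j}$. Summing over $\pi$ and $i$, we find that $\xi$ is exceptional with probability at most $C_m2^{-j}$.

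Suppose that $\xi$ is not exceptional. We prove the following by induction on $t\le m$, as long as the true run has a $t$-th point $z$ in $K_j$. There is a pattern with $|J|\le t-1$ that reproduces all answers preceding $z$, and it continues to do so if $J$ is enlarged.

For $t=1$, take $J=\emptyset$. If the statement holds for $t$, then $z=z^\pi$ and some index lies outside $J$. The failure of the first condition in (9) shows that $z\notin K_{j+1}$. Thus (5) describes the true functions near $z$, and $s(z)\le r_{j+1}$. Let $A_t$ be the set in (6) at $(y(z),s(z))$.

*Case 1:* Some $i\in A_t\setminus J$ has $\chi_{j,i}(z)=1$. The failure of the second condition in (9) then forces $A_t=\{i\}$. We add $i$ to $J$.

*Case 2:* All $i\in A_t\setminus J$ have $\chi_{j,i}(z)<1$. For each such $i$, either $\chi_{j,i}$ vanishes near $z$, or $z$ lies in the $i$-th shell. The latter occurs for at most one index, which we add to $J$.

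In both cases, $g=N_{A_t}(y(\cdot),s(\cdot))$ near $z$, and this expression involves only the $\xi_i$ with $i$ in the enlarged set $J$. This completes the induction. It also shows that none of the first $m$ points in $K_j$ belongs to $K_{j+1}$. $\square$

**Theorem 4.3** *Let $F$ be the random mapping (7), and let $\theta\in(0,1)$. There is a constant $C=C(\theta,d,q,\Omega)$ such that every randomized method, from any fixed starting point, satisfies*

$$\min\{\|x^k-x^*\|,\|F(x^k)\|\}\ge\exp\big(-C\,q^{k/(d+1)}\big)\quad\text{for all }k\ge1$$

*with probability at least $1-\theta$. This holds even if the method uses infeasible points and derivatives of all orders.*

**Proof.** Let $\tau_j\le\infty$ be the index of the first evaluation whose first $m$ coordinates lie in $K_j$. Choose $j_0$ with $\sum_{j\ge j_0}C_m2^{-j}\le\theta$. By Lemma 4.2, with probability at least $1-\theta$ we have $\tau_{j+1}\ge\tau_j+m$ for all $j\ge j_0$.

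On this event, $\tau_j>k$ for $j:=j_0+\lceil k/m\rceil$. Hence $\|x^k-x^*\|\ge r_j/2$. Since $s\ge r_{j+1}$ outside $K_j$, we also have $\|F(x^k)\|\ge c_\phi r_{j+1}$. Finally, (4) gives

$$\ln(1/r_{j+1})=q\ln(1/r_j)+(j+2m+2)\ln2.$$

Therefore $\ln(1/r_j)=O(q^j)$, and the assertion follows. $\square$

**Corollary 4.4** *For $0\le d\le n-1$ and $1<q\le2$, the largest order attained on $\mathcal P(d,q)$ by a deterministic or randomized method is $q^{1/(d+1)}$.*

**Proof.** This order is attained by Theorem 3.3. Conversely, fix a method and a countable dense set of starting points in $\operatorname{int}\Omega$. Let $\theta\to0$ in Theorem 4.3 and apply Fubini's theorem. For almost every $F$, the runs from all these points have order at most $q^{1/(d+1)}$ almost surely. The starting points come arbitrarily close to $x^*$, so no larger order is attained. $\square$

**Remark 4.5** Take $d=n-1$. The function $g$ has the known minimum value zero and satisfies the sharpness and regularity assumptions (A1) and (A2) of [3], with exponent $q$. Locally, SuperPolyak reaches $g\le\varepsilon$ within

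$$\frac{n\ln\ln(1/\varepsilon)}{\ln q}+O(1)$$

subgradient evaluations [3, Theorem 2.4]. Theorem 4.3 and the preceding proof show that no method has a smaller leading term on that class.

## 5 A Lower Bound for Monotone Equations

The mapping (7) has $d$ vanishing components, and its Clarke Jacobian at $x^*$ contains a matrix of rank $n-d-1$. For deterministic methods, neither feature is responsible for the loss of order. In this section, an evaluation again returns only the value and the Jacobian.

The main tool moves a zero without changing finitely many prescribed values. Part (a) permits a displacement of order $\Lambda^q$, where $\Lambda$ is the distance to the evaluated points. Part (b) permits a displacement proportional to $\Lambda$, provided that no two of these points are almost aligned with the zero.

**Lemma 5.1** *There is a constant $C_0$ with the following property. Let $X\subseteq\mathbb R^n$ be finite, $0<\Lambda\le R\le1$, $\operatorname{dist}(c,X)\ge\Lambda$ and $\|c'-c\|\le\Lambda/2$. Then there is a continuous mapping $T:\mathbb R^n\to\mathbb R^n$ with $T(c')=c$ that fixes every point of $X$ and every point outside $B_R(c')$. It is $C^\infty$ away from $c'$, where it satisfies*

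$$\|T'(x)-I\|\le\delta,\qquad\|T(x)-c-T'(x)(x-c')\|\le\delta\|x-c'\|^q. \tag{10}$$

*Here one can take*

*(a) $\delta=C_0\|c'-c\|/\Lambda^q$ in all cases;*

*(b) $\delta=C_0\|c'-c\|/(\Lambda R)$ if every line through two distinct points of $X$ has distance at least $\Lambda$ from $c$.*

**Proof.** We take $T(x):=x-\omega(x-c')(c'-c)$ with a scalar function $\omega$ such that $\omega(0)=1$. For $h:=x-c'$, the left-hand sides of (10) equal $\|c'-c\|\,\|\nabla\omega(h)\|$ and $\|c'-c\|\,|\beta(h)|$, where

$$\beta(h):=1-\omega(h)+\nabla\omega(h)^Th.$$

For (a), let $\omega(h):=\chi(2\|h\|/\Lambda)$. Then $\omega$ vanishes on $X-c'$, and $\|\nabla\omega\|=O(1/\Lambda)$. The function $\beta$ is bounded and vanishes for $\|h\|\le\Lambda/4$. This proves (a).

For (b), let $h_1,h_2$ be distinct points of $X-c'$, and write $\bar h_i:=h_i/\|h_i\|$. The line through them has distance at least $\Lambda/2$ from the origin. Computing the area of the triangle with vertices $0,h_1,h_2$ in two ways gives

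$$\frac\Lambda2\|h_1-h_2\|\le\|h_1\|\,\|h_2\|\,\|\bar h_1-\bar h_2\|.$$

Hence $\bar h_1\ne\bar h_2$ and

$$\left|\frac1{\|h_1\|}-\frac1{\|h_2\|}\right|\le\frac2\Lambda\|\bar h_1-\bar h_2\|.$$

The assignment $\bar h\mapsto1/\|h\|$, for $h\in X-c'$, is thus bounded by $2/\Lambda$ and Lipschitz with constant $2/\Lambda$. Extend it to $\mathbb R^n$ with the same bounds [14]. Mollify the extension and remove the finitely many, arbitrarily small interpolation errors with fixed bump functions. This gives a $C^\infty$ interpolant $a$ with $|a|\le3/\Lambda$ and $\|\nabla a\|\le3/\Lambda$.

The function $\gamma(h):=\|h\|\,a(h/\|h\|)$, with $\gamma(0):=0$, is positively homogeneous, equals one on $X-c'$, and satisfies $\|\nabla\gamma\|\le6/\Lambda$. Put

$$\omega(h):=\chi(\|h\|/R)\,\big(1-\gamma(h)\big).$$

Then $\omega$ vanishes on $X-c'$ and outside $B_R(0)$. Moreover, $\|\nabla\omega\|=O(1/\Lambda)$ and $\beta=O(R/\Lambda)$. Euler's identity gives $\beta(h)=0$ for $0<\|h\|\le R/2$. Therefore $|\beta(h)|=O(R^{1-q}\|h\|^q/\Lambda)$. Since $R^{1-q}\le1/R$, this proves (b). $\square$

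**Theorem 5.2** *Let $1\le d\le n-1$, $1<q\le2$ and $0<\varepsilon<1$. There is a constant $C$ such that, for every deterministic method and starting point, some $(F,x^*)\in\mathcal P(d,q)$ with $x^*\in\operatorname{int}\Omega$ has the following properties:*

*(a) $F$ has Lipschitz constant at most $1+\varepsilon$, and $\|F(x)-(x-x^*)\|\le\varepsilon\|x-x^*\|$ on $\mathbb R^n$.*

*(b) $F$ is strictly monotone. Away from $x^*$, it is $C^\infty$ with positive definite Jacobian.*

*(c) Every element of $\partial F(x^*)$ has rank at least $n-d$.*

*(d) $\|x^k-x^*\|\ge\exp(-C\,q^{k/(d+1)})$ for all $k\ge1$.*

**Proof.** We answer the evaluations one by one, and then verify that the answers come from a single admissible mapping.

*Parameters.* Put $\alpha:=\frac14\min\{\varepsilon,1/m\}$, and choose $0<\lambda\le\alpha/12$ with $e^{C_0\lambda}-1\le\alpha$. Divide the indices $k=1,2,\dots$ into consecutive blocks of length $m$. Let $q_k:=q$ if $k$ is the first index of a block, and $q_k:=1$ otherwise. Define

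$$R_k:=4^{-k},\qquad\Lambda_0:=\tfrac14,\qquad\rho_k:=\lambda8^{-k}\Lambda_{k-1}^{q_k},\qquad\Lambda_k:=\frac{\rho_k}{2k^2}. \tag{11}$$

Then $8\rho_k\le\Lambda_{k-1}\le R_k$ and $\Lambda_k\le\lambda$ for $k\ge1$. Fix a subspace $Z$ of dimension $n-m$. We start with $c^0:=0$ and $\Phi_0(x):=x$, and write $X_k:=\{x^1,\dots,x^k\}$. We also maintain a subspace $V$, which is reset to $Z^\perp$ at the beginning of each block.

*Moving the zero.* When $x^k$ is presented, choose $c^k\in c^{k-1}+V$ with $\|c^k-c^{k-1}\|\le\rho_k$ and $\operatorname{dist}(c^k,X_k)\ge\Lambda_k$. Unless $k$ ends a block, require also that $c^k$ have distance at least $\Lambda_k$ from every line through two distinct points of $X_k$.

To see that this is possible, note that $V$ will lose at most one dimension per step. Hence $\dim V\ge2$ unless $k$ ends a block. There are at most $k^2$ points and lines. From a disc of radius $\rho_k$, they exclude an area of at most $4k^2\Lambda_k\rho_k<\pi\rho_k^2$. At the end of a block we have $\dim V\ge1$, and the points exclude a length of at most $2k\Lambda_k$ from a segment of length $2\rho_k$.

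Apply Lemma 5.1 with $(X,c,c',\Lambda,R)=(X_{k-1},c^{k-1},c^k,\Lambda_{k-1},R_k)$. Use part (a) at the beginning of a block and part (b) otherwise. This gives a mapping $T_k$ satisfying (10) with $\delta_k:=C_0\lambda2^{-k}<1$, so $T_k$ is injective. Put $\Phi_k:=\Phi_{k-1}\circ T_k$. Then $\Phi_k(c^k)=0$, the mapping $\Phi_k$ is $C^\infty$ away from $c^k$, and

$$\|\Phi_k'(x)-I\|\le\prod_{i\le k}(1+\delta_i)-1\le\alpha.$$

Let $D_k$ be the supremum of $\|\Phi_k(x)-\Phi_k'(x)(x-c^k)\|/\|x-c^k\|^q$. The chain rule and (10) give

$$D_0=0,\qquad D_k\le(1+\delta_k)^qD_{k-1}+2\delta_k.$$

Hence $D_k\le2\alpha(1+\alpha)^2\le1$.

The balls $K_k:=B_{R_k}(c^k)$ are nested and shrink to a point $x^*\in B_1(0)$. By (11),

$$\|x^*-c^k\|\le2\rho_{k+1}\le\tfrac14\Lambda_k,\qquad\|x^k-x^*\|\ge\tfrac34\Lambda_k. \tag{12}$$

All later mappings $\Phi_\ell$ agree with $\Phi_k$ on $X_k$ and outside $K_k$. Their limit $\Phi$ is therefore already known on these sets at step $k$. It is $C^\infty$ away from $x^*$. We have $\Phi(x^*)=0$ and, for $x\ne x^*$,

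$$\begin{gathered}\|\Phi(x)-(x-x^*)\|\le\alpha\|x-x^*\|,\qquad\|\Phi'(x)-I\|\le\alpha,\\ \|\Phi(x)-\Phi'(x)(x-x^*)\|\le\|x-x^*\|^q.\end{gathered} \tag{13}$$

*Choosing a Jacobian.* At step $k$, write $y^k:=\Phi_k(x^k)$ and $h:=x^k-c^k$. Choose a subspace $W_k$ of dimension $n-d$ containing $Z$ and $y^k$, and let $P_k$ be its orthogonal projector. Replace $V$ by $V\cap W_k^\perp$. Since $V\subseteq Z^\perp$, this costs at most one dimension.

From $\|y^k-h\|\le\alpha\|h\|$, we get $\|y^k-P_kh\|\le\alpha\|h\|$ and $\|P_kh\|\ge\|h\|/2$. The matrix

$$H_k:=P_k+\frac{(y^k-P_kh)(P_kh)^T}{\|P_kh\|^2}+\Lambda_k(I-P_k)$$

is block diagonal with respect to $W_k\oplus W_k^\perp$ and satisfies

$$H_kP_kh=y^k,\qquad\|H_k-P_k\|\le2\alpha,\qquad v^TH_kv\ge\Lambda_k\|v\|^2\ \text{ for all }v. \tag{14}$$

Let $\ell$ be the last index of the block containing $k$. Then $P_k(c^\ell-c^k)=0$, so $\|P_k(x^*-c^k)\|\le2\rho_{\ell+1}\le\Lambda_k^q$. Together with (12) and (14), this shows that

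$$\|y^k-H_k(x^k-x^*)\|\le2\Lambda_k^q+\Lambda_k\|x^k-x^*\|=O(\|x^k-x^*\|^q), \tag{15}$$

uniformly over all $k$ with $x^k\in K_k$.

*Answering the evaluations.* Call the index $k$ *marked* if $x^k\in K_k\setminus X_{k-1}$. By (12), the point $x^i$ of a marked index $i$ eventually lies outside $K_k$. At the first such step $k$, before answering, we attach a correction to $x^i$.

Choose a closed ball $U_i$ around $x^i$, of radius $\varrho\le\Lambda_i^2$, that misses $K_k$, all other correction balls, and $X_k\setminus\{x^i\}$. This is possible because $x^i\in K_{k-1}$, whereas the balls from earlier steps miss $K_{k-1}$. For $\nu>0$, put

$$\psi(x):=\chi\big((\|x-x^i\|/\varrho)^\nu\big),\qquad b_i(x):=\psi(x)\big(H_i-\Phi'(x^i)\big)(x-x^i).$$

Then $b_i$ is $C^\infty$, is supported in $U_i$, and satisfies $\|b_i\|\le3\Lambda_i^2$. Moreover, $\|x-x^i\|\,\|\nabla\psi(x)\|=O(\nu)$. For sufficiently small $\varrho$ and $\nu$, we therefore have

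$$\big\|\Phi'(x)+b_i'(x)-\big[(1-\psi(x))\Phi'(x^i)+\psi(x)H_i\big]\big\|\le\alpha\Lambda_i\quad\text{on }U_i. \tag{16}$$

Now we answer the $k$-th evaluation. If $x^k\in X_{k-1}$, we repeat the earlier answer. If $k$ is marked, we return $(y^k,H_k)$. Otherwise, we return the value and Jacobian of $\Phi_k$ plus the corrections chosen so far.

Define $F:=\Phi+\sum_ib_i$. The balls $U_i$ are disjoint, do not contain $x^*$, and accumulate only at $x^*$. A marked point belongs only to its own ball, so $F(x^k)=y^k$ and $F'(x^k)=H_k$ for marked $k$. Every other evaluated point misses all balls chosen after its first evaluation. Thus all answers agree with $F$.

*Verification.* By (12), we have $\|x-x^*\|\ge\frac12\max\{\Lambda_i,\|x^i-x^*\|\}$ on $U_i$. Hence $\|b_i(x)\|\le\alpha\|x-x^*\|$, and (13) gives the second assertion of (a).

Let $\mathcal M$ be the compact convex set of symmetric matrices $M$ with $0\preceq M\preceq I$, $Mz=z$ for $z\in Z$, and $\operatorname{tr}M\ge n-d$. It contains $I$ and every $P_k$. By (13), (14) and (16), each Jacobian $F'(x)$ with $x\ne x^*$ is positive definite and within $3\alpha$ of $\mathcal M$. Integration along segments gives the Lipschitz bound and strict monotonicity. This proves (a) and (b).

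Every element of $\partial F(x^*)$ is also within $3\alpha$ of $\mathcal M$. Here we use convexity and the fact that $F'(x^*)$, if it exists, is the limit of the averages of $F'$ over small balls. A matrix in $\mathcal M$ has trace at least one on the $m$-dimensional space $Z^\perp$. It therefore has at least $n-d$ eigenvalues that are not smaller than $1/m$. Since $3\alpha<1/m$, we obtain (c) and hence (R).

Outside the balls $U_i$, estimate (2) at $x^*$ is contained in (13). Let $x\in U_i$ and $r:=\|x^i-x^*\|$. By (13) and (15), both $\Phi'(x^i)$ and $H_i$ map $x^i-x^*$ to $y^i+O(r^q)$. Using (16), $\|x-x^i\|\le\Lambda_i^2$ and $\Lambda_i=O(r)$, we get

$$F'(x)(x-x^*)=y^i+O(r^q)=F(x)+O(\|x-x^*\|^q).$$

Thus (2) holds at $x^*$. It implies that the derivative of $t\mapsto F(x^*+th)/t$ is $O(t^{q-2})$, which is integrable at zero. So $F$ is directionally differentiable at $x^*$, and (Q) follows. Assumption (E) follows from (a). Assumption (A) holds because $f(x)=O(\|x-x^*\|^2)$ and $\nabla f(x)=F'(x)^TF(x)\to0$ as $x\to x^*$.

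Finally, (11) gives $\ln(1/\Lambda_k)\le q_k\ln(1/\Lambda_{k-1})+O(k)$. Since $q_k=q$ only once per block,

$$\ln(1/\Lambda_k)=O\Big(\sum_{i=1}^k i\,q^{(k-i)/m}\Big)=O(q^{k/m}),$$

with a constant independent of the method. Statement (d) now follows from (12). $\square$

**Corollary 5.3** *Let $1\le d\le n-1$. On the subclass of $\mathcal P(d,q)$ described by (a)–(c) of Theorem 5.2, the largest order attained by a deterministic method is $q^{1/(d+1)}$.*

**Proof.** The order is attained by Theorem 3.3. Conversely, fix a deterministic method and a countable dense set of starting points. Combine the corresponding runs into one method that advances one run at a time and returns to each run infinitely often. Let its $b$-th stage be at least $b$ times as long as all earlier stages together.

Apply Theorem 5.2 to the combined method. If the run advanced in stage $b$ has made $k$ evaluations by the end of that stage, then the total number of evaluations is at most $(1+1/b)k$. For this run,

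$$e_k\ge\exp\big(-C\,q^{(1+1/b)k/(d+1)}\big).$$

Letting $b\to\infty$ along its stages shows that each run has order at most $q^{1/(d+1)}$. $\square$

## 6 Final Remarks

The nonsingularity assumption of [11, Theorem 4.1] can be replaced by an error bound at an isolated solution if the Newton step is replaced by Algorithm 3.1. Strict feasibility and global convergence are preserved. The price is $d$ additional evaluations for each squaring of the error, and Corollary 4.4 shows that no black-box method can guarantee a lower one.

The lower bounds do not restrict methods that are given additional structure, such as the mapping underlying a complementarity problem. Our examples have a continuously differentiable merit function, as in [11], but we do not claim that its gradient is Lipschitz. Finally, the proof of Theorem 5.2 uses determinism, and the optimal order of randomized methods on the monotone subclass is not determined here.
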